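# Spectral density of superlinear preferential attachment trees: convergence properties and phase transitions in model fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph model can be fitted to a network by minimizing the $\ell_1$ distance between eigenvalue distributions. The known consistency results require the limiting spectral density to determine the parameter. This fails for Barabási–Albert trees with exponent $\theta>1$, whose limit is always the Dirac measure at zero. This work determines the accuracy of the method for that model. It is consistent for $1<\theta\le2$, and no estimator is consistent on $\theta>2$. A second transition occurs at $4/3$. Fitting the expected spectrum is asymptotically normal and efficient above this value, but loses a power of the graph size below it, because of rare trees with two competing hubs. Replacing the average of the simulated spectra by their median restores efficiency on all of $(1,2]$. For $\theta<2$, the eigenvalues alone then estimate the exponent as accurately as the complete growth history.

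*Keywords:* random graphs, spectral density, preferential attachment, model fitting, efficiency.

## 1. Introduction

Many real-world networks grow by adding vertices that tend to connect to vertices of high degree. The Barabási–Albert (BA) model [1] describes this mechanism. In its nonlinear form [2], a vertex of degree $d$ is chosen with probability proportional to $d^\theta$, and a basic task is to estimate $\theta$ from one graph. Degree-based and likelihood-based estimators are well understood when the attachment is at most linear [3, 4].

Takahashi et al. [5] proposed a generic alternative, which compares the spectrum of the observed graph with that of the model. De Siqueira Santos, Fujita and Matias [6] proved that two $\ell_1$ versions of this procedure are consistent when the limiting spectral density depends injectively and continuously on a parameter in a compact set. They also applied them to BA graphs with exponents from $1.1$ to $1.9$, searching the interval $[1,4]$ and replacing the limit by an average over simulated graphs. The estimates generally approached the true value.

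Their theorems cannot explain this behavior for trees. When $\theta>1$, all but $o(n)$ of the $n$ eigenvalues are zero, so the limit is the same for all such exponents, under any normalization. We therefore ask how much the spectrum reveals about $\theta$, and whether the procedure extracts all of it.

In this work, we answer both questions for the model with one edge per new vertex. For both procedures of [6], we prove the following.

1. For $1<\theta\le 2$, the procedure finds the true exponent in any fixed grid containing it, even with a single simulated graph per grid point. No estimator is consistent on $\theta>2$.
2. The fit to the expected spectrum is asymptotically efficient exactly when $4/3<\theta\le2$. For $\theta<4/3$, it overestimates $\theta$ by an amount of order $n^{1-\theta}/\log n$, while the optimal error has order $n^{\theta/2-1}/\log n$.
3. The fit to the pointwise median of the simulated spectra is asymptotically normal and efficient for all $1<\theta\le2$.

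To our knowledge, these are the first limit laws and efficiency bounds for estimating a superlinear exponent.

Section 2 fixes the notation. Section 3 reviews known results and derives an expansion of the spectrum. We describe the fitting procedures in Section 4 and prove the main results, Theorems 5.1 to 5.4, in Section 5. Sections 6 and 7 contain a discussion and our conclusions.

## 2. Notation and definitions

**The model.** Let $\mathcal G_2$ be the edge $\{1,2\}$. Given the history $\mathcal F_t$ up to step $t$, we obtain $\mathcal G_{t+1}$ by joining vertex $t+1$ to a vertex $u\le t$ chosen with probability $d_u^\theta/S_t$. Here $d_u=d_u(t)$ is the degree of $u$ and $S_t=\sum_u d_u^\theta$. We denote the law of the process by $P_\theta$ and set $a=\theta-1$.

We root the tree at vertex 1. Let $\kappa_u$ be the number of children of $u$, let $H_t$ be the largest degree, and let $N_t$ be the number of vertices that have a child. Then $N_t$ increases by one with conditional probability $p_t=(t-N_t)/S_t$, so
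$$Z_n=N_n-1-\sum_{t=2}^{n-1}p_t$$
is a martingale. We also define
$$v_n(\theta)=\sum_{t=1}^{n-1}t^{1-\theta}.$$

**The spectrum.** Let $G$ be a graph with adjacency eigenvalues $\lambda_1,\dots,\lambda_n$. The procedures of [6] use either the cumulative distribution function (CDF) of the numbers $\lambda_i/\sqrt n$, or their kernel density estimator with bandwidth $\sigma$. We take the Gaussian kernel. Set $\nu_G=\sum_i(\delta_{\lambda_i}-\delta_0)$, and define the *profile* of $G$ as
$$f_G(x)=\nu_G((-\infty,x])\quad\text{(CDF case)},\qquad f_G=\nu_G*\phi_h\quad\text{(kernel case)},$$
where $\phi_h$ is the centered normal density with standard deviation $h=\sigma\sqrt n$. For graphs with $n$ vertices, the $\ell_1$ distances of [6] are $n^{-3/2}\|f_G-f_{G'}\|_1$ and $n^{-1}\|f_G-f_{G'}\|_1$, respectively. We may thus work with profiles.

The spectrum of a forest is symmetric, and $\sum_{\lambda_i>0}\lambda_i^2$ is its number of edges. In particular, $\|f_G\|_1\le2n$. We assume that $h=h_n$ is deterministic and bounded, and we use the same $h$ for all graphs and subgraphs. This covers Silverman's rule based on the standard deviation, which gives the same $h\asymp n^{-1/5}$ for every tree. All results below hold in both cases.

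The letters $c,C$ denote positive constants that may change from line to line, and $t_0$ is a sufficiently large constant. We write $\asymp$ for equality up to constant factors and $\Rightarrow$ for convergence in distribution. We use the martingale central limit theorem in the following form [7, Corollary 3.1]: if the increments are uniformly $o(s_n)$ and the sum of the conditional variances is $s_n^2(1+o_P(1))$, then the martingale divided by $s_n$ converges to $\mathcal N(0,1)$.

## 3. The BA model's spectral density

### 3.1 Known results

Krapivsky, Redner and Leyvraz [2] predicted that a single hub receives almost all edges when $\theta>1$. Oliveira and Spencer [8] described the limiting tree rigorously, using Rubin's exponential embedding [9]. Sethuraman and Venkataramani [10] obtained laws of large numbers and fluctuation results for the degree counts by martingale methods. We use both techniques. For two competing bins, Oliveira [11] showed that the final size of the loser has a heavy tail. Parts (b) and (e) of Lemma 3.1 are counterparts of this fact for the growing tree.

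Bhamidi, Evans and Sen [12] proved convergence of the spectral distribution for linear attachment. Holden and Ruiz [13] use superlinear trees to illustrate a pure point spectral convergence theorem. Our decomposition of the spectrum into contributions of subtrees follows the treatment of eigenvalue multiplicities by Dadedzi and Wagner [14].

Model fitting requires estimates that are uniform in $\theta$ and that describe both the typical and the expected spectrum. We establish them next.

### 3.2 Growth of the tree

Fix $1<\theta_0<\theta_1$. Set $\delta=\min(\theta_0-1,1)/10$, and choose an integer $K$ with $(K-1)(\theta_0-1)\ge12\theta_1$.

A vertex $u\ge2$ is *small* at step $t$ if it has at most $K$ descendants. All other vertices, including the root, are *big*. Let $J$ be the supremum of the labels of the vertices that are ever big. Let $\Pi_k$ be the number of pairs of vertices whose degrees both eventually exceed $k$. Finally, set $\mathcal E_t=\{N_t\le t^{1-\delta}\}$.

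**Lemma 3.1.** *Uniformly in $\theta\in[\theta_0,\theta_1]$:*

- *(a) $\mathbb EJ^{2\theta_1}\le C$;*
- *(b) $\mathbb E\Pi_k\le Ck^{-a}$ for $k\ge K$;*
- *(c) $P(\mathcal E_t^c)\le C_pt^{-p}$ for every $p$;*
- *(d) $\mathbb E[1/S_t]\le Ct^{-\theta}$ and $\mathbb EN_n\le Cv_n(\theta)$;*
- *(e) $P(H_t\le3t/4)\ge ct^{-a}$ for $t\ge t_0$.*

*Proof.* We start with a rough lower bound on $H_t$. Fix an integer $p\ge1$. For $t\ge p+1$, let $U_t$ be the sum of the $p+1$ largest degrees. Since $d^\theta/d$ increases with $d$, the sum $U_t$ increases by one with conditional probability at least $U_t/(2t)$. The function $g(u)=1/[(u-1)\cdots(u-p)]$ satisfies $g(u+1)=(1-p/u)g(u)$. Hence $\mathbb Eg(U_{t+1})\le(1-p/(2t))\,\mathbb Eg(U_t)$, which gives $\mathbb EH_t^{-p}\le C_pt^{-p/2}$. Jensen's inequality extends this to all real $p>0$.

Given $\mathcal F_j$, we continue the process in continuous time. Each present or future vertex $u$ has independent standard exponential clocks $E_{u,k}$, and stays at degree $k$ for a time $E_{u,k}k^{-\theta}$ before it gets a child. The successive births reproduce $(\mathcal G_t)_{t\ge j}$. A vertex $u\le j$ has infinitely many children by the time
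$$\rho_u=\sum_{k\ge d_u(j)}E_{u,k}k^{-\theta},$$
so all steps of the discrete process occur before $\rho_u$. By Minkowski's inequality, $\sum_{k\ge d}E_{u,k}k^{-\theta}$ has $L^p$ norm at most $C_pd^{-a}$. Let $\rho$ be the value of $\rho_u$ for a vertex $u<j$ of maximal degree. Then
$$\mathbb E\rho^p\le C_p\,j^{-pa/2}.\tag{1}$$

(a) The time that $j$ needs to acquire $K$ descendants is a sum of $K$ exponential waiting times with rates at most $(2K)^\theta$. It is therefore less than $x$ with probability at most $Cx^K$, and it is independent of $\rho$. By (1), vertex $j$ is ever big with probability at most $Cj^{-Ka/2}\le Cj^{-6\theta_1}$. This proves (a).

(b) Let $i<j$. For $u\in\{i,j\}$, let $\alpha_u\ge0$ be the first time at which the clocks of $u$ give it a degree larger than $k$. If both degrees exceed $k$ in the discrete process, then:

- the intervals $[\alpha_i,\rho_i]$ and $[\alpha_j,\rho_j]$ meet;
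- $\sum_{l=2}^KE_{j,l}\,l^{-\theta}\le\rho$.

Given the other clocks, the first condition confines $E_{j,1}$ to an interval of length $(\rho_i-\alpha_i)+(\rho_j-\alpha_j)$. This length has $L^2$ norm at most $Ck^{-a}$. The second condition does not involve $E_{j,1}$ and has probability at most $C\mathbb E\rho^{K-1}\le Cj^{-6}$. Integrating over $E_{j,1}$ and applying the Cauchy–Schwarz inequality gives the bound $Ck^{-a}j^{-3}$. We then sum over $i<j$.

(c) Take $j=\lceil\sqrt t\rceil$. By (1), $P(\rho>t^{-a/8})\le C_pt^{-pa/8}$. Until step $t$, the count $N$ jumps at rate at most $t$. On $\{\rho\le t^{-a/8}\}$, the difference $N_t-N_j$ is thus bounded by a Poisson variable with mean $t^{1-a/8}$. The Chernoff bound gives (c).

(d) Let $B_t$ be the total number of children of big vertices. Small vertices have at most $KN_t$ children in total. Hence, on $\mathcal E_t$ and for $t\ge t_0$,
$$t/2\le B_t=t\,(1+O(t^{-\delta})).\tag{2}$$
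This implies $S_t\ge(t/(2J))^\theta$ on $\mathcal E_t$. Parts (a) and (c) give the first bound, and $p_t\le t/S_t$ gives the second.

(e) Take $j=2$. The two sides of the edge $\{1,2\}$ evolve as independent copies of one process. Let $I_1$ and $I_2$ be the time intervals during which they have between $t/4$ and $3t/4$ vertices. If these intervals meet, then each side has at most $3t/4$ vertices at step $t$, so $H_t\le3t/4$.

Each $I_i$ contains at least $t/2-1$ waiting times with rates at most $(2t)^\theta$. It also lies in $[0,\rho_i]$, and $\mathbb E\rho_i\le C$. Thus, with probability at least $1/2$, it lies in $[0,C]$ and is longer than $\eta=ct^{-a}$. Let $\pi_l$ be the probability that this happens and that $l\eta$ is the first multiple of $\eta$ in $I_i$. At most $C/\eta$ of the $\pi_l$ are nonzero, and their sum is at least $1/2$. The intervals therefore meet with probability at least $\sum_l\pi_l^2\ge c\eta$. ∎

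**Lemma 3.2.** *If $1\le\theta\le\theta'\le2$, then $P_\theta\big(N_n<v_n(\theta')/32\big)\le64/v_n(\theta')$.*

*Proof.* Write $v=v_n(\theta')$, and assume $v\ge4$. If $t\ge v/2$ and $N_t\le v/4$, then $p_t\ge(t/2)/(2t)^{\theta'}\ge t^{1-\theta'}/8$. So $N_n$ stochastically dominates the minimum of $v/4$ and a sum of independent Bernoulli variables with mean at least $v/16$. Chebyshev's inequality concludes the proof. ∎

### 3.3 Counting small subtrees

From now on, we fix $\theta^\star\in(1,2]$, with $\theta_0<\theta^\star<\theta_1$, and a constant $L>0$. We set
$$W_n=\Big\{\theta:|\theta-\theta^\star|\le \frac L{\log n}\Big\},\qquad v_n=v_n(\theta^\star),\qquad w_n=\sum_{t<n}t^{-\theta^\star}v_t,\qquad x_\theta=v_n(\theta)-v_n .$$
In the rest of this section, all estimates are uniform in $\theta\in W_n$ and $t_0\le t\le n$. In this range,
$$t^{-\theta}\asymp t^{-\theta^\star},\qquad |x_\theta|\asymp|\theta-\theta^\star|\,v_n\log n.\tag{3}$$
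We have $v_n\to\infty$. Moreover, $w_n\asymp n^{3-2\theta^\star}$ for $\theta^\star<3/2$, and $w_n=o(\sqrt{v_n})$ if and only if $\theta^\star>4/3$.

Let $\mathcal T$ be the set of rooted trees with at most $K$ edges, and let $\kappa_\tau$ be the number of children of the root of $\tau$. Let $Y_\tau(t)$ count the vertices $u\ge2$ whose subtree of descendants is isomorphic to $\tau\in\mathcal T$. If one big vertex had all $B_t$ children, then $S_t$ would be close to $s_\theta(t,Y(t))$, where
$$s_\theta(t,y)=\max\Big(\frac t2,\ t-1-\sum_\tau\kappa_\tau y_\tau\Big)^\theta+\sum_\tau(\kappa_\tau+1)^\theta y_\tau .$$
We measure the effect of competition between big vertices by
$$\psi_t=\frac1{S_t}-\frac1{s_\theta(t,Y(t))},\qquad \Psi_n=\sum_{t=t_0}^{n-1}t\,\psi_t .$$
The next lemma shows that $\Psi_n$ is bounded in probability, although its mean can diverge.

**Lemma 3.3.**

- *(a) $\mathbb E|\psi_t|\le Ct^{-\theta-1}v_t$, and $\sum_{t<n}t|\psi_t|=O_P(1)$.*
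- *(b) If $\theta^\star<3/2$, then $\mathbb E\Psi_n\ge cw_n$ for large $n$.*
- *(c) $\mathbb E|p_t-t^{-a}|\le Ct^{-a-\delta}$. Consequently, $Z_n/\sqrt{v_n(\theta)}\Rightarrow\mathcal N(0,1)$ and $N_n/v_n(\theta)\to1$ in probability.*

*Proof.* Since $|\psi_t|\le1$, the events $\mathcal E_t^c$ contribute negligibly by Lemma 3.1(c). We work on $\mathcal E_t$ and write $s=s_\theta(t,Y(t))$. By (2),
$$s=t^\theta(1+O(t^{-\delta})),\qquad s-S_t=B_t^\theta-\sum_{u\text{ big}}d_u^\theta.\tag{4}$$

(a) Let $\kappa_{(1)}\ge\kappa_{(2)}\ge\cdots$ be the numbers of children of the big vertices, and set
$$V_t=\sum_k(k-1)\kappa_{(k)}=\sum_{i<j\text{ big}}\min(\kappa_i,\kappa_j)\le KJ^2+\sum_{k=K}^{t-1}\Pi_k .$$
Lemma 3.1 gives $\mathbb EV_t\le Cv_t$. It also shows that $\sup_tV_t=O_P(1)$, since $\sup_tV_t\le kJ^2$ when $\Pi_k=0$.

We have $B_t-\kappa_{(1)}\le\min(V_t,t)$ and $0\le d_u^\theta-\kappa_u^\theta\le\theta t^a$. Hence
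$$-\theta t^a\min(J,t)\le s-S_t\le\theta t^a\min(V_t,t).\tag{5}$$
Let $r=1+\lfloor2V_t/B_t\rfloor$. The terms $\kappa_{(k)}$ with $k>r$ sum to at most $V_t/r\le B_t/2$. By convexity, $S_t\ge r^{-a}(B_t/2)^\theta$. Since $a\le1+L/\log n$ and $V_t\le t^2$, this gives $t^\theta/S_t\le C(1+V_t/t)$. Together with (5), we obtain
$$|\psi_t|\le Ct^{-\theta-1}(V_t+J),$$
and both claims follow.

(b) By (5), $\psi_t\ge-Ct^{-\theta-1}J$. If $H_t\le3t/4$, then $\sum_{u\text{ big}}d_u^\theta\le(3t/4)^a(B_t+N_t)$, and (4) yields $\psi_t\ge ct^{-\theta}$. Lemma 3.1(e) now gives $t\,\mathbb E\psi_t\ge ct^{-2a}-Ct^{-\theta}$. We sum over $t$.

(c) Write $p_t=(t-N_t)(1/s+\psi_t)$. The first claim follows from (4), part (a), and $v_t\le Ct^{1-\delta}$. It implies that $\sum_t p_t$ and $\sum_t p_t(1-p_t)$ both equal $v_n(\theta)(1+o_P(1))$. The martingale central limit theorem completes the proof. ∎

We now compare $Y$ with a deterministic sequence. Let $\mathbf e_0,\mathbf e_1\in\mathbb R^{\mathcal T}$ be the basis vectors of the single vertex and the single edge. Set $\mathbf b=\mathbf e_1-\mathbf e_0$, and let $|\cdot|$ be the $\ell_1$ norm on $\mathbb R^{\mathcal T}$. Define a matrix $Q_\theta$ by
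$$Q_\theta\mathbf e_\tau=\sum_{u\in\tau}(\kappa_u+1)^\theta(\mathbf e_{\tau+u}-\mathbf e_\tau).$$
Here $\tau+u$ is $\tau$ with a new child at $u$, and $\mathbf e_{\tau+u}=0$ if $\tau+u\notin\mathcal T$. Then $Q_\theta\mathbf e_0=\mathbf b$, and
$$\mathbb E[Y(t+1)-Y(t)\mid\mathcal F_t]=\mathbf e_0+Q_\theta Y(t)/S_t .$$
Set $\Gamma_\theta(t,y)=Q_\theta y/s_\theta(t,y)$, and define
$$y^\theta(t_0)=0,\qquad y^\theta(t+1)=y^\theta(t)+\mathbf e_0+\Gamma_\theta(t,y^\theta(t)).$$

**Lemma 3.4.** *The quantity $|Y(n)-y^\theta(n)-(Z_n+\Psi_n)\mathbf b|$ is $o_P(\sqrt{v_n})$, and its expectation is $o(\sqrt{v_n}+w_n)$. Furthermore, $y^\theta(n)-y^{\theta^\star}(n)=x_\theta(\mathbf b+o(1))$.*

*Proof.* The off-diagonal entries of $Q_\theta$ are nonnegative and its column sums are nonpositive. Since $t_0$ is large, $y^\theta(t)$ stays in the simplex $\{y\ge0,\ |y|\le t\}$, which also contains $Y(t)$. On this simplex, $s_\theta\ge(t/2)^\theta$ and $s_\theta$ is $Ct^a$-Lipschitz. Hence $|\Gamma_\theta|\le Ct^{-a}$, and $\Gamma_\theta(t,\cdot)$ is $Ct^{-\theta}$-Lipschitz. In particular, $y^\theta(t)=t\mathbf e_0+o(t)$.

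The first step is the decomposition
$$Y(t)-y^\theta(t)=(Z_t+\Psi_t)\mathbf b+\mathcal M_t+\sum_{j=t_0}^{t-1}\Big\{\psi_jQ_\theta\big(Y(j)-j\mathbf e_0\big)+\Gamma_\theta(j,Y(j))-\Gamma_\theta(j,y^\theta(j))\Big\}.\tag{6}$$
Here $\mathcal M$ is a martingale with bounded initial value. Its increments are obtained by centering
$$Y(j+1)-Y(j)-\mathbf e_0-(N_{j+1}-N_j)\mathbf b .$$
This vector is bounded. It vanishes unless the chosen vertex lies in the subtree of a small vertex that has a child. By Lemma 3.1(c) and (d), that event has probability at most
$$C\,\mathbb E[N_j/S_j]\le Cj^{-a-\delta}.\tag{7}$$
Thus $\mathbb E|\mathcal M_n|^2=o(v_n)$. By Doob's inequality, $X_t=\max_{j\le t}(|Z_j|+|\mathcal M_j|)$ has mean at most $C\sqrt{v_t}$.

Set $\Psi_t^*=\sum_{j<t}j|\psi_j|$. We have $|Y(j)-j\mathbf e_0|\le2N_j$, and the Lipschitz constants are summable. Gronwall's inequality gives $|Y(t)-y^\theta(t)|\le C(X_t+\Psi_t^*)$. Inserting this into (6) bounds the quantity in the statement by
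$$\Big[|\mathcal M_n|+C\sum_{t<n}t^{-\theta}X_t\Big]+C\Big[\sum_{t<n}N_t|\psi_t|+\sum_{t<n}t^{-\theta}\Psi^*_t\Big].$$
The first bracket has mean $o(\sqrt{v_n})$. By Lemma 3.3(a), the second is at most $C\Psi_n^*=O_P(1)$, and its mean is at most
$$C\sum_{t<n}t^{-\theta}\big(t^{-\delta}v_t+w_t\big)=o(\sqrt{v_n}+w_n).$$

The second step concerns the dependence on $\theta$. At $y=y^{\theta^\star}(t)$, as $t\to\infty$, we have
$$s_\theta\sim t^\theta,\qquad\partial_\theta s_\theta\sim t^\theta\log t,\qquad Q_\theta y=t(\mathbf b+o(1)),\qquad(\partial_\theta Q_\theta)y=O(t).$$
Therefore $\partial_\theta\Gamma_\theta(t,y)=-t^{1-\theta}\log t\,(\mathbf b+o(1))$. Integrating in $\theta$ gives
$$\Gamma_\theta(t,y)-\Gamma_{\theta^\star}(t,y)=(t^{1-\theta}-t^{1-\theta^\star})(\mathbf b+o(1)).$$
The scalar factors have the same sign for all $t$. Gronwall's inequality then gives $|y^\theta(t)-y^{\theta^\star}(t)|\le C|v_t(\theta)-v_t|$, and so
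$$y^\theta(n)-y^{\theta^\star}(n)=\sum_{t=t_0}^{n-1}\Big\{(t^{1-\theta}-t^{1-\theta^\star})(\mathbf b+o(1))+O\big(t^{-\theta}|v_t(\theta)-v_t|\big)\Big\}.$$
Any fixed number of initial terms contributes $O(|\theta-\theta^\star|)$, which is $o(|x_\theta|)$ by (3). Since $\sum t^{-\theta}$ converges and $|v_t(\theta)-v_t|\le|x_\theta|$, the last claim follows. ∎

### 3.4 Expansion of the spectrum

**Lemma 3.5.** *There are an interval $I$, depending only on the choice of profile and bandwidth, and constants $c_1,c_2>0$ with the following property. If $G$ is a rooted tree in which $N$ vertices have a child, then*
$$c_1N\le-|I|\,f_G(x)\le c_2N\qquad\text{for all }x\in I .$$

*Proof.* The childless vertices form an independent set, so by interlacing $G$ has at most $N$ positive eigenvalues. Among the vertices with a child, at least $N/3$ have the same depth modulo 3. Pairing each of these with one child gives an induced matching. Hence at least $N/3$ eigenvalues are at least 1.

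In the CDF case, this proves the claim with $I=(0,1)$. In the kernel case, take $I=(-h/2,h/2)$ and write
$$-f_G(x)=2\phi_h(x)\sum_{\lambda_i>0}\Big[1-e^{-\lambda_i^2/(2h^2)}\cosh(\lambda_ix/h^2)\Big].$$
On $I$, we have $\phi_h\asymp1/h$, and each bracket lies between $1-e^{-3\lambda_i^2/(8h^2)}$ and 1. The claim follows because $h$ is bounded. ∎

The proof also shows that at most $2N_n=o(n)$ eigenvalues of $\mathcal G_n$ are nonzero, so the limiting spectral distribution is $\delta_0$.

Let $b$ be the profile of a single edge. It satisfies $c_1\le\|b\|_1\le4$. The next result says that both the noise and the dependence on $\theta$ lie, to leading order, in the direction of $b$.

**Proposition 3.6.** *There are deterministic functions $\bar f_\theta=\bar f_{\theta,n}$ such that, under $P_\theta$ and uniformly in $\theta\in W_n$,*
$$f_{\mathcal G_n}=\bar f_\theta+(Z_n+\Psi_n)\,b+R_n,\qquad \|R_n\|_1=o_P(\sqrt{v_n}),\qquad\mathbb E\|R_n\|_1=o(\sqrt{v_n}+w_n),$$
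*and $\|\bar f_\theta-\bar f_{\theta^\star}-x_\theta b\|_1=o(|x_\theta|)$.*

*Proof.* For a rooted tree $\tau$, let $b_\tau$ be the profile of $\tau$ minus the profile of the forest obtained by deleting its root. It is $0$ for a single vertex and $b$ for a single edge. Let $\tau_u$ be the subtree of $u$ in $\mathcal G_n$. By telescoping,
$$f_{\mathcal G_n}=\sum_{\tau\in\mathcal T}Y_\tau(n)\,b_\tau+\sum_{u\text{ big}}b_{\tau_u}.$$
Let $f_{\rm star}$ be the profile of the star on $n$ vertices, and set $\bar f_\theta=f_{\rm star}+\sum_\tau y^\theta_\tau(n)b_\tau$. By Lemma 3.4, it suffices to prove
$$\mathbb E\Big\|\sum_{u\text{ big}}b_{\tau_u}-f_{\rm star}\Big\|_1=o(\sqrt{v_n}).\tag{8}$$

*Kernel case.* Isomorphic small subtrees attached to the same big vertex can be exchanged. So the root-preserving automorphisms of $\tau_u$ have at most $CJ$ orbits. Consider the space of vectors that are constant on orbits. It contains the indicator of the root. It is invariant under the adjacency matrix of $\tau_u$, and under the matrix obtained by deleting the edges at the root. These two matrices agree on its orthogonal complement, so their spectra differ in at most $CJ$ eigenvalues. Hence $\|b_{\tau_u}\|_1\le CJ$, and the left side of (8) is at most $C\mathbb EJ^2\le C$.

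*CDF case.* By symmetry, we consider only $x>0$. There, $\chi_u=-b_{\tau_u}$ takes values in $\{0,1\}$ by interlacing. Counting edges gives
$$\int_0^\infty2x\,\chi_u(x)\,dx=\kappa_u,\qquad\text{hence}\qquad\int_0^\infty\chi_u\le\sqrt{\kappa_u}.\tag{9}$$
Let $u_*$ have the largest degree among big vertices. Write $\kappa=\kappa_{u_*}$, $\chi=\chi_{u_*}$, and $\Lambda=\sum_{u\text{ big},\,u\ne u_*}\sqrt{d_u}$.

A forest with maximal degree $d$ has spectral radius at most $2\sqrt d$, while $\tau_{u_*}$ has spectral radius at least $\sqrt\kappa$. Therefore $\chi(x)=1$ for $C(1+\Lambda)<x<\sqrt\kappa$. The identity in (9) also implies $\int_{\sqrt\kappa}^\infty\chi\le\int_0^{\sqrt\kappa}(1-\chi)$. On the positive axis, $-f_{\rm star}$ is the indicator of $(0,\sqrt{n-1})$. The norm in (8) is thus at most
$$C\Big(1+\Lambda+\frac{n-1-\kappa}{\sqrt n}\Big).$$
Each big vertex $u\ne u_*$ with $d_u>k$ forms with $u_*$ a pair counted by $\Pi_k$. Hence
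$$\Lambda\le\sqrt K\,J+\sum_{k=K}^{n-1}\frac{\Pi_k}{\sqrt k},\qquad n-1-\kappa\le K(N_n+J)+\sum_{k=K}^{n-1}\Pi_k .$$
By Lemma 3.1, the left side of (8) is at most $C\sum_{k<n}k^{-1/2-a}+Cv_n/\sqrt n$, which is $o(\sqrt{v_n})$. ∎

## 4. Fitting a model

Let $\Theta\subset[1,\infty)$ be a compact interval with $\theta^\star$ in its interior, and take $\theta_1=\max\Theta$. Given a finite grid $\tilde\Theta\subset\Theta$ and a reference profile $\hat f_\theta$ at each grid point, we estimate the exponent by any minimizer
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\tilde\Theta}D_n(\theta),\qquad D_n(\theta)=\|f_{\mathcal G_n}-\hat f_\theta\|_1 .$$
We consider three references.

- The **average** of the profiles of $M$ independent graphs of size $n$ simulated from $P_\theta$. This is the procedure of [6].
- The **expectation** $\mathbb E_\theta f_{\mathcal G_n}$, which is the limit of the average as $M\to\infty$.
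- The pointwise **median** of the profiles of $M$ simulated graphs, with $M$ odd.

Let $\hat N_\theta$ be, respectively, the average, the expectation, or the median of the corresponding values of $N_n$. Integrating over the interval of Lemma 3.5 gives, in all three cases,
$$D_n(\theta)\ge\max\big(c_1\hat N_\theta-c_2N_n,\ c_1N_n-c_2\hat N_\theta\big).\tag{10}$$

## 5. Convergence properties

We begin with a fixed grid, as in the experiments of [6].

**Theorem 5.1.** *Let $\mathcal G_n$ be drawn from $P_{\theta^\star}$, with $1<\theta^\star\le2$. Use the average, with any fixed $M\ge1$ and any fixed grid containing $\theta^\star$. Then $P(\hat\theta_n=\theta^\star)\to1$.*

*Proof.* Proposition 3.6 and Lemma 3.3 give $D_n(\theta^\star)=O_P(\sqrt{v_n})$ and $N_n/v_n\to1$ in probability. The ratio $\hat N_\theta/v_n$ tends in probability to infinity for $\theta<\theta^\star$, by Lemma 3.2, and to zero for $\theta>\theta^\star$, by Lemma 3.1(d). By (10), $D_n(\theta)\ge cv_n$ at all other grid points, with probability tending to one. ∎

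To study the error, we refine the grid to $\tilde\Theta=\Theta\cap n^{-2}\mathbb Z$. The relevant rate is
$$r_n=\frac{|v_n'(\theta^\star)|}{\sqrt{v_n}}\sim\begin{cases}(2-\theta^\star)^{-1/2}\,n^{1-\theta^\star/2}\log n,&1<\theta^\star<2,\\ \tfrac12(\log n)^{3/2},&\theta^\star=2.\end{cases}$$
We allow a local perturbation of the true parameter, which is needed to discuss efficiency. A fixed true parameter corresponds to $z=0$.

**Theorem 5.2.** *Let $1<\theta^\star\le2$ and $z\in\mathbb R$, and let $\mathcal G_n$ be drawn from $P_{\theta_n}$, where $\theta_n=\theta^\star+z/r_n$.*

*(i) For the median with $M/\log n\to\infty$, we have $r_n(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,1)$.*

*(ii) For the expectation, the same conclusion holds if $\theta^\star>4/3$.*

*(iii) For the expectation and $\theta^\star\le4/3$, we have*
$$r_n(\hat\theta_n-\theta_n)=\xi_n+\beta_n\,n^{2-3\theta^\star/2},$$
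*where $\xi_n\Rightarrow\mathcal N(0,1)$ and $P(c\le\beta_n\le C)\to1$ for some constants $c,C>0$. In particular, if $\theta^\star<4/3$, then with probability tending to one,*
$$\hat\theta_n-\theta^\star\asymp\frac{n^{1-\theta^\star}}{\log n}.$$

*Proof.* For the median, set $\varepsilon_n=\sqrt{v_n}$ and $m_\theta=0$. For the expectation, set $\varepsilon_n=\sqrt{v_n}+w_n$ and $m_\theta=\mathbb E_\theta\Psi_n$. In both cases $\varepsilon_n=o(v_n)$, and $|m_\theta|\le C\varepsilon_n$ on $W_n$.

**The first step is to exclude distant parameters.** Let $\theta_\pm=\theta^\star\pm L/\log n$. With probability tending to one, simultaneously over the grid,
$$\hat N_\theta\ge c\,v_n(\theta_-)\ \text{ for }\theta\le\theta_-,\qquad\hat N_\theta\le C\,v_n(\theta_+)\ \text{ for }\theta\ge\theta_+,$$
with constants that do not depend on $L$. For the expectation, this follows from Lemmas 3.2 and 3.1(d). For the median, those lemmas and Markov's inequality show that each simulated graph satisfies the required bound with probability at least $3/4$. By Hoeffding's inequality, the median fails at some grid point with probability at most $Cn^2e^{-cM}\to0$.

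The ratios $v_n(\theta_-)/v_n$ and $v_n(\theta_+)/v_n$ converge to $e^L$ and $e^{-L}$ if $\theta^\star<2$. They converge to $(e^L-1)/L$ and $(1-e^{-L})/L$ if $\theta^\star=2$. Since $N_n/v_n\to1$ in probability, (10) lets us fix $L$ so that, with probability tending to one,
$$D_n(\theta)\ge cv_n\qquad\text{for all }\theta\in\tilde\Theta\setminus W_n.\tag{11}$$

**The second step is to expand the reference.** We claim that
$$\max_{\theta\in\tilde\Theta\cap W_n}\|\hat f_\theta-\bar f_\theta-m_\theta b\|_1=o_P(\varepsilon_n).\tag{12}$$
For the expectation, this follows from Proposition 3.6, since $\mathbb EZ_n=0$.

For the median, recall that $\Psi_n=O_P(1)$. The $i$-th simulated profile is therefore $\bar f_\theta+Z^{(i)}b+R^{(i)}$, with $\|R^{(i)}\|_1=o_P(\sqrt{v_n})$. Fix $\gamma>0$. By Lemma 3.3(c), there is $\eta>0$ such that, for large $n$ and all $\theta\in W_n$, each of the two events
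$$\big\{\pm Z^{(i)}\le\gamma\sqrt{v_n},\ \ \|R^{(i)}\|_1\le\gamma\eta\sqrt{v_n}\big\}$$
has probability at least $1/2+2\eta$. By Hoeffding's inequality, with probability tending to one, each event holds for at least $(1/2+\eta)M$ indices at every point of $\tilde\Theta\cap W_n$.

At a given $x$, at least half of the profiles are greater than or equal to the median, and at least half are less than or equal to it. Each of these two groups contains at least $\eta M$ indices for which a prescribed one of the two events holds. We choose the event according to the sign of $b(x)$ and average over those indices. This gives
$$|\hat f_\theta(x)-\bar f_\theta(x)|\le\gamma\sqrt{v_n}\,|b(x)|+\frac1{\eta M}\sum_{i:\ \|R^{(i)}\|_1\le\gamma\eta\sqrt{v_n}}|R^{(i)}(x)| .$$
The integral of the right side is at most $5\gamma\sqrt{v_n}$, which proves (12).

**The last step is to locate the minimizer.** Proposition 3.6 and (12) give, uniformly on $\tilde\Theta\cap W_n$,
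$$D_n(\theta)=\|b\|_1\,\big|x_{\theta_n}+Z_n-x_\theta-m_\theta\big|+o(|x_\theta|)+o_P(\varepsilon_n),\tag{13}$$
where $x_{\theta_n}+Z_n=O_P(\sqrt{v_n})$.

Fix $A>0$. In the range $|x_\theta|\le A\varepsilon_n$, the quantity $x_\theta+m_\theta$ changes by $o(\varepsilon_n)$ between adjacent grid points. For the median, this follows from (3). For the expectation, note that the derivative of the log-likelihood of the history is a martingale with increments bounded by $\log n$. Hence $\|\partial_\theta\mathbb E_\theta f_{\mathcal G_n}\|_1\le2n^{3/2}\log n$, and adjacent references differ by $o(1)$. The assertion then follows from (12) and Proposition 3.6.

When $A$ is large, $x_\theta+m_\theta$ crosses the level $x_{\theta_n}+Z_n$ within this range with probability close to one. Thus $\min D_n=o_P(\varepsilon_n)$. By (11), $\hat\theta_n\in W_n$ with probability tending to one. Equation (13) gives first $x_{\hat\theta_n}=O_P(\varepsilon_n)$, and then
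$$x_{\hat\theta_n}=x_{\theta_n}+Z_n-m_{\hat\theta_n}+o_P(\varepsilon_n).$$
By (3), $(\hat\theta_n-\theta^\star)\log n\to0$ in probability. We may therefore linearize $x_\theta$ at $\theta^\star$, and we obtain
$$r_n(\hat\theta_n-\theta_n)=-\frac{Z_n}{\sqrt{v_n}}+\frac{m_{\hat\theta_n}+o_P(\varepsilon_n)}{\sqrt{v_n}} .$$
The first term converges to $\mathcal N(0,1)$, which proves (i). For the expectation, Lemma 3.3(a) gives $|m_\theta|\le Cw_n$. This is $o(\sqrt{v_n})$ when $\theta^\star>4/3$, which proves (ii). When $\theta^\star\le4/3$, Lemma 3.3(b) gives $m_\theta\asymp w_n\asymp\varepsilon_n$, and $w_n/\sqrt{v_n}\asymp n^{2-3\theta^\star/2}$. This proves (iii). ∎

Parts (ii) and (iii) also hold for the average if $M=M_n$ grows fast enough. Indeed, for each $n$ there are finitely many trees and grid points, so the simulation error can be made $o_P(1)$ uniformly.

We now show that the limit in (i) and (ii) cannot be improved. We use the Hájek–Le Cam minimax theorem [15, Section 3.11]. It states that (14) below holds for all estimators, possibly randomized, whenever the log-likelihood ratio of each $z$ against $0$ is $z\Delta_n-z^2/2+o_P(1)$, with $\Delta_n\Rightarrow\mathcal N(0,1)$.

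**Theorem 5.3.** *If $1<\theta^\star<2$, let $\tilde\theta_n$ be any estimator based on the complete history $\mathcal F_n$. If $\theta^\star=2$, let it be any estimator based on the unlabeled graph. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then*
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{z\in F}\ \mathbb E_{\theta^\star+z/r_n}\,\ell\big(r_n(\tilde\theta_n-\theta^\star)-z\big)\ \ge\ \mathbb E\,\ell(\mathcal N(0,1)).\tag{14}$$
*The estimators in Theorem 5.2(i) and (ii) attain equality.*

*Proof.* The last claim follows directly from Theorem 5.2.

Let $u_t$ be the vertex chosen at step $t$. The log-likelihood of the history is $\sum_t[\theta\log d_{u_t}(t)-\log S_t]$. Its second derivative is minus the sum of the variances of $\log d_u(t)$ under the weights $d_u^\theta/S_t$.

By Lemma 3.1(b) and (c), $P_{\theta^\star}$-almost surely, one vertex has degree $t(1-o(1))$, another $t(1-o(1))$ vertices have degree 1, and the remaining degrees are bounded. Each variance is therefore $t^{1-\theta^\star}(\log t)^2(1+o(1))$ as $t\to\infty$, uniformly for $t\le n$ and $|\theta-\theta^\star|\le C/r_n$. The variances sum to $v_n''(\theta^\star)(1+o(1))$. The first derivative at $\theta^\star$ is a martingale with these conditional variances, and its increments are at most $\log n=o(r_n)$. If $\theta^\star<2$, then $v_n''(\theta^\star)\sim r_n^2$. The martingale central limit theorem and Taylor's formula give the required expansion, and (14) follows.

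Now let $\theta^\star=2$ and $\theta=2+z/r_n$. We reduce the unlabeled graph to a Poisson observation. Fix a large $T$, and let $u_*$ be a vertex of maximal degree at step $T$. Below, $\eta_T$ denotes a quantity that tends to zero as $T\to\infty$ and does not depend on $z$ or on large $n$.

Call a step $t\ge T$ *regular* if $\mathcal E_t$ holds and both the number of big vertices and the second largest degree are at most $T^{1/4}$. By Lemma 3.1, all these steps are regular with probability at least $1-\eta_T$. As long as they are regular, (2) shows that $u_*$ has degree at least $t/4$. The probability of choosing another big vertex, or a childless child of one, is then at most $CT^{3/4}t^{-2}$.

We sum this bound and (7) over $t\ge T$. With probability at least $1-\eta_T$, every later vertex attaches to $u_*$ or to a childless child of $u_*$. In that case, up to isomorphism, $\mathcal G_n$ is obtained from $\mathcal G_T$ by attaching to $u_*$ exactly $N_n-N_T$ paths with two edges, and then enough leaves to reach $n$ vertices.

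By Lemma 3.3(c), the increments of $N$ after step $T$ can be coupled with Bernoulli$(t^{1-\theta})$ variables that are independent of each other and of $\mathcal G_T$. The coupling fails with probability at most $C\sum_{t\ge T}t^{-1-\delta}$. The sum of these variables is within total variation distance $C/T$ of a Poisson variable $X$ with mean $v_n(\theta)-v_T(\theta)$. Also, the law of $\mathcal G_T$ converges to its law under $P_2$, which does not depend on $z$.

Up to a total variation error $\eta_T+o(1)$, the estimator is thus a randomized function of $X$. The mean of $X$ is asymptotic to $v_n$ and differs from its value at $z=0$ by $-z\sqrt{v_n}(1+o(1))$. So the Poisson log-likelihood ratio has the required expansion. Letting $T\to\infty$ gives (14), since $\ell$ is bounded. ∎

Finally, the restriction $\theta^\star\le2$ is necessary. This follows from the observation in [2] that a star has positive probability when $\theta>2$.

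**Theorem 5.4.** *No estimator, even one based on the complete history, is consistent at two distinct exponents larger than 2.*

*Proof.* The probability that every vertex attaches to vertex 1 is $\prod_{k\ge1}(1+k^{1-\theta})^{-1}$, which is positive for $\theta>2$. Conditionally on this history, the estimator has the same law under both exponents. It cannot concentrate at both. ∎

## 6. Discussion

Table 1 summarizes the results.

**Table 1.** Order of the estimation error, for both the CDF and the kernel density.

| True exponent | Fit to the expectation | Fit to the median |
|---|---|---|
| $1<\theta<4/3$ | $n^{1-\theta}/\log n$, biased upward | $n^{\theta/2-1}/\log n$, efficient |
| $\theta=4/3$ | $n^{-1/3}/\log n$, biased upward | $n^{-1/3}/\log n$, efficient |
| $4/3<\theta<2$ | $n^{\theta/2-1}/\log n$, efficient | $n^{\theta/2-1}/\log n$, efficient |
| $\theta=2$ | $(\log n)^{-3/2}$, efficient | $(\log n)^{-3/2}$, efficient |
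| $\theta>2$ | no estimator is consistent on this range | no estimator is consistent on this range |

The information about $\theta$ is carried by the eigenvalues $\pm1$, which come from paths with two edges attached to the hub. Their number has order $v_n$, so they disappear from the limiting spectral density. The procedure detects them because it compares graphs of the same finite size.

The transition at $4/3$ comes from rare events. With probability of order $n^{1-\theta}$, two hubs are still competing at step $n$. The total attachment weight is then smaller by a constant factor, so leaves are chosen more often. These trees raise the expected count by order $n^{1-\theta}\cdot n^{2-\theta}$, which exceeds the typical fluctuation $n^{1-\theta/2}$ exactly when $\theta<4/3$.

The value $4/3$ is also one of the structural thresholds $1+1/k$ of [2, 8], and terms of order $n^{3-2\theta}$ already occur in the typical degree counts [10]. Those effects are shared by the observed and the simulated graphs, so they cancel in the fit. The bias comes from a separate term, which is present in the mean and absent from a typical tree.

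At $\theta=2$, the proof of Theorem 5.3 gives $v_n''(2)\sim\frac43r_n^2$. This is the only exponent in $(1,2]$ at which the order of arrival adds information at first order.

Our results have some limitations. We treat trees only. We determine the sign and order of the bias, but not its constant. We do not give the limit law for the average with a moderate number of simulations on a fine grid. Finally, the statements are asymptotic, and the required graph size may be very large when $\theta$ is close to 1.

## 7. Conclusions

We showed that spectral model fitting can be consistent, and even efficient, when the limiting spectral density does not depend on the parameter. For superlinear BA trees, fitting the expected spectrum is efficient exactly for $4/3<\theta\le2$. Fitting the median of the simulated spectra is efficient on all of $(1,2]$, and it needs only slightly more than $\log n$ simulations per grid point.
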